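# Laplace Noise Is Asymptotically Optimal for Differentially Private Inexact ADMM with Multiple Local Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the private inexact ADMM of Ryu and Kim, an agent performs $E$ local updates, perturbs each with Laplace noise, and sends the average of its iterates. If gradients have $\ell_1$ sensitivity $\Delta$, making this message $\epsilon$-differentially private by composition takes total noise variance $2E^3\Delta^2/\epsilon^2$ per coordinate. We prove that in high dimension this amount cannot be reduced by any constant factor. The lower bound covers every data-independent noise law, with arbitrary tails and arbitrary dependence across updates and coordinates. We also determine the least variance when only the last iterate is sent. As the dimension $d$ grows, it is
$$(2+o(1))\,\min\Big\{E,\ \frac{\ln d}{2\ln(1+\eta\rho)}\Big\}^3\frac{\Delta^2}{\epsilon^2},$$
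where $\eta$ is the proximity parameter and $\rho$ is the ADMM penalty. Up to this cutoff, hiding the iterates saves nothing to leading order, although the losses are smooth and convex. As a consequence, in high dimension the worst-case squared error caused by any such noise exceeds that of Gaussian $(\epsilon,\delta)$-private noise by a factor of the condition number of the local subproblem, up to $\ln(1/\delta)$.

## I. Introduction

In this work we determine how much noise is needed to protect a message produced by several local updates in federated learning. Our starting point is the inexact alternating direction method of multipliers (IADMM) of Ryu and Kim [1]. Each local update solves a linearized subproblem over a convex set, with an objective perturbed by Laplace noise. Ryu and Kim prove pure differential privacy (DP) for one update, and they give convergence bounds in which the noise enters through its second moment. They close by suggesting that the method could be improved by using smaller noise for the same privacy.

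There are reasons to expect such an improvement. Composition multiplies the Laplace scale by the number $E$ of updates, and it protects all $E$ iterates even though the server sees only one vector. The updates are contractions, which is the setting of privacy amplification by iteration. One could also correlate the noise across updates or change its distribution. We show that in high dimension these options save essentially nothing, until the contraction has shrunk the influence of an update by a factor of $\sqrt d$.

**Related Work.** Amplification by iteration was introduced by Feldman et al. [4]. For independent Gaussian noise and smooth convex losses, tight bounds were obtained by Altschuler and Talwar [5] and Bok et al. [6]. With contraction factor $c$, the privacy loss of the last iterate saturates after about $1/(1-c)$ steps, in every dimension. Watkins and Arora [7] analyze the last iterate when one Gaussian draw is used throughout. In the opposite direction, Annamalai [8] shows that hiding iterates need not help. His construction stores a likelihood ratio in the iterate, and it uses a nonconvex loss tailored to Gaussian noise. We borrow the idea of storing a test statistic, but we must implement it with convex contractions and against an arbitrary noise law.

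Correlated noise improves private prefix sums [9] and private learning [10]. For pure DP with $\ell_1$ sensitivity, Kuru et al. [11] optimize the allocation of independent Laplace noise across steps. Lin et al. [12] convert Gaussian methods into pure DP methods at a cost polynomial in the dimension. A later paper of Ryu and Kim [2] adds a Gaussian variant of IADMM.

For a single query, optimal noise is studied by Hardt and Talwar [13], Koufogiannis et al. [14], and Geng and Viswanath [15]. In particular, [14] proves that Laplace noise is optimal under a Lipschitz form of privacy. Our use of group privacy follows the packing arguments of [13]. Applying single-query bounds through linear losses, however, can force a total variance of order only $E\Delta^2/\epsilon^2$ (see Section IV). To our knowledge, no bound of order $E^3$ was known for hidden convex iterations with general noise.

**Contributions.** We prove the following for every data-independent noise law.

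- The averaged message of [1] requires total variance $(2-o(1))E^3\Delta^2/\epsilon^2$ when $d\gg E^2\ln d$. Independent Laplace noise attains this value.
- The last iterate obeys the same law with $E$ replaced by $\min\{E,\ln d/(2\ln(1+\eta\rho))\}$. Both the leading constant and the cutoff are sharp.
- In sufficiently high dimension, the least worst-case squared error that the noise causes in the last iterate is cubic in the number of effective updates. Under approximate DP, quadratic growth is achievable.

**Organization and Notation.** Section II describes the model. Section III states the results, and Section IV compares them with specific noise laws. Proofs are in the appendices.

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\Pi_K$ for the projection onto $K$. For a closed proper convex $\varphi$, $\operatorname{prox}_\varphi(v)$ is the minimizer of $\varphi(x)+\frac12\|x-v\|^2$.

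## II. Preliminaries

**Multiple Local Updates.** We consider one agent and one round. The global parameter $w$, the dual vector $\lambda$, and the starting point $z^1\in\mathbb R^d$ are public, as they are in the first round of [1]. Given $\eta>0$ and $\rho\ge0$, an agent with dataset $\mathcal D$ computes, for $e\in[E]$,
$$z^{e+1}=\operatorname*{arg\,min}_{z\in\mathcal W}\ \langle\nabla f(z^e;\mathcal D)-\lambda+\xi^e,z\rangle+\frac1{2\eta}\|z-z^e\|^2+\frac\rho2\|z-w\|^2 .$$
Define
$$c:=\frac1{1+\eta\rho},\qquad s:=c\eta,\qquad \kappa:=\frac1{1-c}=1+\frac1{\eta\rho},$$
with $\kappa=\infty$ if $\rho=0$. The update is then
$$z^{e+1}=\Pi_{\mathcal W}\big(\Phi_{\mathcal D}(z^e)-s\xi^e\big),\qquad \Phi_{\mathcal D}(z):=cz-s\nabla f(z;\mathcal D)+s(\rho w+\lambda).\tag{1}$$
We study two messages: the *average* $\frac1E\sum_e z^{e+1}$, which is sent in [1], and the *last iterate* $z^{E+1}$.

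**Assumption 1.** Fix $\Delta>0$ and $0<L\le1/\eta$. An *instance* $(\mathcal W,f,z^1,w,\lambda)$ satisfies the following.

1. $\mathcal W$ is compact and convex, and $z^1\in\mathcal W$.
2. Each $f(\cdot;\mathcal D)$ is convex and $L$-smooth on $\mathbb R^d$.
3. $\|\nabla f(z;\mathcal D)-\nabla f(z;\mathcal D')\|_1\le\Delta$ for all $z$ and all $\mathcal D,\mathcal D'$ that differ in one entry.

Under this assumption $\Phi_{\mathcal D}$ is $c$-Lipschitz. The sensitivity in [1] is computed at the given dataset. We use a bound that is uniform over datasets, as in [2], so that the noise scale does not itself depend on the data.

**Noise Laws.** A *noise law* $\nu$ is any joint distribution of $(\xi^1,\dots,\xi^E)$. It may depend on $d,E,\eta,\rho,L,\Delta,\epsilon$, but not on the instance or the dataset.

**Definition 1.** A noise law is *$\epsilon$-private for a message* $\mathcal M$ if, on every instance,
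$$\mathbb P(\mathcal M(\mathcal D)\in\mathcal S)\le\exp(\epsilon)\,\mathbb P(\mathcal M(\mathcal D')\in\mathcal S)$$
for all Borel sets $\mathcal S$ and all $\mathcal D,\mathcal D'$ that differ in one entry.

The *energy* of the last $N$ updates is
$$V_N(\nu):=\frac1d\sum_{e=E-N+1}^E\mathbb E\|\xi^e\|^2 .$$
For centered noise this is the total variance per coordinate. Let $V^*_{\rm avg}$ and $V^*_{\rm last}$ be the infima of $V_E(\nu)$ over laws that are $\epsilon$-private for the respective messages. Independent Laplace coordinates of scale $E\Delta/\epsilon$ protect all iterates by composition [3]. Hence
$$V^*_{\rm avg},\ V^*_{\rm last}\ \le\ 2E^3\Delta^2/\epsilon^2.\tag{2}$$

**Proximal Maps.** We use two classical facts of Moreau [17].

- (M1) Let $g$ be convex and $H$-Lipschitz. Its envelope $\min_x\{g(x)+\|x-z\|^2/(2t)\}$ is convex and $(1/t)$-smooth. The gradient of the envelope at $z$ is a subgradient of $g$ at a point within distance $tH$ of $z$.
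- (M2) Let $\psi$ be convex and $L'$-smooth with $L'<1$. Then $\nabla\psi=\operatorname{prox}_\varphi$ for $\varphi=\psi^*-\frac12\|\cdot\|^2$. This $\varphi$ is closed, proper, and strongly convex, so adding a constant makes it nonnegative.

## III. The Least Noise for Multiple Local Updates

We first show when (2) can be improved for the last iterate. Section III-B gives the matching lower bounds, and Section III-C turns them into bounds on the error.

### A. Privacy Analysis

The updates contract in $\ell_2$, whereas Laplace noise pays for shifts in $\ell_1$. The coupling method of [4] therefore gives a bound containing a factor $\sqrt d$.

**Proposition 1.** *Let $\rho>0$ and $N\in[E]$. Use independent Laplace coordinates of scale $h$ in the last $N$ updates and no noise before them. This law is $\epsilon$-private for the last iterate with*
$$\epsilon=\big(N+\kappa\sqrt d\,c^N\big)\Delta/h .$$

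*Proof.* See Appendix A. ∎

The factor $\sqrt d$ might appear to be a weakness of the proof or of the Laplace distribution. The next subsection shows that the resulting cutoff applies to all noise laws.

### B. Lower Bound Analysis

We use the limiting principle that also underlies the privacy proof of [1].

**Lemma 1** (Theorem 1 in [16]). *Suppose that $\mathcal M_j(\mathcal D,\xi)\to\mathcal M(\mathcal D,\xi)$ in a Euclidean space for every $\xi$ and for $\mathcal D\in\{\mathcal D_0,\mathcal D_1\}$. If*
$$\mathbb P(\mathcal M_j(\mathcal D_1,\xi)\in\mathcal S)\le\exp(\epsilon')\,\mathbb P(\mathcal M_j(\mathcal D_0,\xi)\in\mathcal S)$$
*for all $j$ and all Borel $\mathcal S$, then the same inequality holds for $\mathcal M$.*

Our first ingredient says that one fixed constraint set can apply a different proximal map at every update.

**Proposition 2.** *Set aside any three coordinates, and let $\hat\xi^e$ be the restriction of $\xi^e$ to the others. Let $\varphi_1,\dots,\varphi_E:\mathbb R^{d-3}\to[0,\infty]$ be closed, proper, and convex. Let $m\in\mathbb N$, and let $v^e\in\mathbb R^{d-3}$ satisfy $\|v^e\|_1<m\Delta$. For $i\in\{0,1\}$ define*
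$$x_i^1=0,\qquad x_i^{e+1}=\operatorname{prox}_{\varphi_e}\big(cx_i^e-s\hat\xi^e+i\,s\,v^e\big).\tag{3}$$
*There are instances indexed by $(M,R)$, and datasets $\mathcal D_0,\mathcal D_1$ differing in $m$ entries, with the following property. For every $\xi$, the iterates (1) on $\mathcal D_i$, restricted to the $d-3$ coordinates, converge to (3) as first $R\to\infty$ and then $M\to\infty$.*

*Consequently, if $\nu$ is $\epsilon$-private for the message $\sum_e\omega_ez^{e+1}$, then every Borel function $F\ge0$ satisfies*
$$\mathbb E\,F\Big(\sum_e\omega_ex_1^{e+1}\Big)\le\exp(m\epsilon)\,\mathbb E\,F\Big(\sum_e\omega_ex_0^{e+1}\Big).\tag{4}$$

*Proof.* See Appendix B. ∎

The second ingredient is a smooth test that detects a small shift of a random coordinate without knowing the noise law. It is the source of the sharp constant. Let $\mathcal U_q$ be the set of the $2q$ signed standard basis vectors of $\mathbb R^q$.

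**Proposition 3.** *For every $\gamma\in(0,1)$ there are $q\in\mathbb N$, $u>0$, and smooth positive functions $(\pi_b)_{b\in\mathcal U_q}$ on $\mathbb R^q$ such that:*

1. *$\sum_b\pi_b(z)=1$ for all $z$;*
2. *each $\ln\pi_b$ is bounded and has bounded gradient and Hessian;*
3. *for all $z\in\mathbb R^q$,*
$$\ln\sum_b\pi_b(z+ub)\ \ge\ \frac{(1-\gamma)u}{\sqrt2}\Big(3-\gamma-\frac{\|z\|^2}q\Big).\tag{5}$$

*Proof.* See Appendix C. ∎

The two propositions lead to our main result.

**Theorem 1.** *For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that the following hold whenever $0<\epsilon\le\ln d$.*

*(i) If $d\ge C_\gamma E^2\ln d$, every law $\nu$ that is $\epsilon$-private for the average satisfies*
$$V_E(\nu)\ge2(1-\gamma)E^3\Delta^2/\epsilon^2.$$

*(ii) If $N\in[E]$ and $d\ge C_\gamma N^4c^{-2(N-1)}\ln d$, every law $\nu$ that is $\epsilon$-private for the last iterate satisfies*
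$$V_N(\nu)\ge2(1-\gamma)N^3\Delta^2/\epsilon^2.$$

*Proof.* See Appendix D. ∎

The idea is as follows. Each update evaluates the test of Proposition 3 on the noisy gradient and adds a tiny multiple of the score to a random direction of the iterate. This deposit is far below the noise level. However, a vector of bounded norm has Gaussian-like tails in a random direction, out to about $\sqrt d$ standard deviations. That far in the tail, a shift of $1/\sqrt d$ standard deviations changes probabilities by a constant factor, and pure DP must control this change. A deposit therefore remains readable until it has contracted by about $\sqrt d$.

**Corollary 1** (Exact noise requirement). *Fix $\eta,\rho,L,\Delta,\epsilon>0$, let $d\to\infty$, and put $N_*:=\ln d/(2\ln(1+\eta\rho))$. Then, uniformly in $E$,*
$$V^*_{\rm last}=(2+o(1))\min\{E,N_*\}^3\Delta^2/\epsilon^2 .$$
*If $E=o(\sqrt{d/\ln d})$, then also $V^*_{\rm avg}=(2+o(1))E^3\Delta^2/\epsilon^2$.*

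*Proof.* The claim for the average follows from (2) and Theorem 1(i).

For the lower bound on $V^*_{\rm last}$, take $N=\min\{E,\lfloor(1-\gamma)N_*\rfloor\}$. Then $c^{-2N}\le d^{1-\gamma}$ and $N=O(\ln d)$, so Theorem 1(ii) applies for large $d$. Now let $\gamma\to0$.

For the upper bound, use (2) if $E\le\lceil N_*\rceil$. Otherwise apply Proposition 1 with $N=\lceil N_*\rceil$. Since $\sqrt d\,c^N\le1$, energy $2N(N+\kappa)^2\Delta^2/\epsilon^2$ suffices. ∎

**Remark 1.** Corollary 1 of [1] observes that the convergence bounds there decrease with $E$ when the budget *per update* is fixed. Those bounds are derived from the mean of $\mathbb E\|\xi^e\|^2$ over the updates. When the budget *per message* is fixed, Theorem 1(i) forces this mean to be at least $2(1-\gamma)dE^2\Delta^2/\epsilon^2$. In the range of the theorem, no change of noise law removes this growth.

### C. Error Analysis

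Large noise need not cause large error, because correlated noise can cancel, as it does for prefix sums [9]. We show that constraints can prevent this cancellation. Define
$$\operatorname{err}(\nu):=\sup\ \mathbb E\,\|z^{E+1}(\xi)-z^{E+1}(0)\|^2,$$
where the supremum is over instances and datasets, and $z^{E+1}(0)$ is the noiseless last iterate.

**Theorem 2.** *Let $N=\min\{E,\lfloor\kappa\rfloor\}$ and $0<\epsilon\le\ln d$. There is an absolute constant $C$ such that, if $d\ge CN^4\ln d$, then*
$$\frac1{120}\cdot\frac{s^2dN^3\Delta^2}{\epsilon^2}\ \le\ \inf_\nu\operatorname{err}(\nu)\ \le\ 54\cdot\frac{s^2dN^3\Delta^2}{\epsilon^2}.$$
*The infimum is over laws that are $\epsilon$-private for the last iterate.*

*Proof.* See Appendix E. ∎

For $\eta=1/L$, the number $\kappa=(L+\rho)/\rho$ is the condition number of the local subproblem, and $s\kappa=1/\rho$. When $E\ge\kappa$, the optimal error in Theorem 2 is therefore of order $\kappa\, d\Delta^2/(\rho\epsilon)^2$.

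## IV. Comparison of Noise Laws

Suppose that only the last update is perturbed. By (1), the point to which the noise is added has $\ell_2$ sensitivity at most $s\Delta\min\{E,\kappa\}$. We may then use the Gaussian mechanism [3] or noise with density proportional to $\exp(-\|\xi\|/h)$ [18]. The table lists the energies for $E\le\kappa$ and $\epsilon<1$, in units of $\Delta^2/\epsilon^2$.

| Noise law | Guarantee | Energy |
|---|---|---|
| Independent Laplace | $\epsilon$-DP, all iterates | $2E^3$ |
| Gaussian, last update only | $(\epsilon,\delta)$-DP, last iterate | $2E^2\ln(1.25/\delta)$ |
| Euclidean-norm noise, last update only | $\epsilon$-DP, last iterate | $(d+1)E^2$ |
| Any law, with $d\gg E^4\ln d$ | $\epsilon$-DP, last iterate | at least $(2-o(1))E^3$ |

We draw three conclusions.

- Pure privacy is essential to the lower bounds. For $E\ge\kappa$, Gaussian noise has error $O(d\Delta^2\ln(1/\delta)/(\rho\epsilon)^2)$, without the factor $\kappa$ of Theorem 2.
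- A polynomial condition on the dimension is necessary in Theorem 1(ii). The third row has less energy than Laplace noise when $d+1<2E$.
- Linear losses cannot prove Theorem 1. For them, one Laplace vector of scale $\Delta/\epsilon$ can be used in all updates, since the whole run is then a function of one noisy gradient. Its energy is $2E$ in the units above.

## V. Conclusion

In high dimension, independent Laplace noise with basic composition has asymptotically minimal energy for the message sent by the algorithm of Ryu and Kim. Sending the last iterate lowers the requirement only beyond $\ln d/(2\ln(1+\eta\rho))$ updates, and Laplace noise remains asymptotically optimal there.

These are worst-case results for one round. The hard constraint sets are large and specially designed, and the constants $C_\gamma$ are not optimized. The bounds do not cover noise adapted to a particular instance, or mechanisms that change the update (1). For $E\le\kappa$, we locate the dimension at which the cubic law begins for the last iterate only between orders $E$ and $E^4\ln E$. Its exact order remains open.

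## Appendix A: Proof of Proposition 1

Let $z^e$ and $\tilde z^e$ be the iterates on neighboring datasets $\mathcal D$ and $\mathcal D'$. In a noiseless update,
$$\|z^{e+1}-\tilde z^{e+1}\|\le c\|z^e-\tilde z^e\|+s\Delta.$$
The two runs are therefore within distance $s\kappa\Delta$ when the noise begins.

In the last $N$ updates, give the second run the noise $\xi^e+u^e$, where
$$u^e=\begin{cases}\big(\Phi_{\mathcal D'}(\tilde z^e)-\Phi_{\mathcal D}(\tilde z^e)\big)/s,&e<E,\\[2pt] \big(\Phi_{\mathcal D'}(\tilde z^E)-\Phi_{\mathcal D}(z^E)\big)/s,&e=E.\end{cases}$$
For $e<E$ we have $\|u^e\|_1\le\Delta$, and the distance between the runs contracts by $c$. Hence $\|u^E\|_1\le\Delta+\sqrt d\,c^N\kappa\Delta$. The choice of $u^E$ gives $\tilde z^{E+1}=z^{E+1}$.

Each $u^e$ depends only on earlier noise vectors. Thus $\xi\mapsto\xi+u(\xi)$ is a bijection of $\mathbb R^{Nd}$ that preserves Lebesgue measure. It changes the Laplace density by a factor of at most $\exp(\sum_e\|u^e\|_1/h)\le\exp(\epsilon)$. A change of variables proves the claim. ∎

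## Appendix B: Proof of Proposition 2

### A. Realizing a sequence of projections

Write $z=(y,\bar x)$, where $y\in\mathbb R^2$ and $\bar x=(t,x)\in\mathbb R\times\mathbb R^{d-3}$. The coordinates $y$ will act as a clock. Let $K_1,\dots,K_E\subset\mathbb R^{d-2}$ be nonempty closed convex sets, and let $K_0=\{0\}$.

Define unit vectors by
$$y_1=(0,1),\qquad n_e=\|cy_e+(3,0)\|,\qquad y_{e+1}=\big(cy_e+(3,0)\big)/n_e.$$
Then $n_e\ge2$. The polar angles of the $y_e$ are positive and strictly decreasing, so these vectors are distinct. Set
$$\mathcal W=\operatorname{conv}\bigcup_{e=0}^E\Big(\{Ry_{e+1}\}\times\{\bar x\in K_e:\|\bar x\|\le\sqrt R\}\Big),\qquad z^1=(Ry_1,0).$$

Choose $\alpha>0$ with $\sqrt2\alpha+\|v^e\|_1/m\le\Delta$ for all $e$. Let $\ell$ be the envelope in (M1), with parameter $m/L$, of
$$\max_{e\in[E]}\big\{\alpha\langle y_e,y\rangle-\langle v^e,x\rangle/m\big\}.\tag{6}$$
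It is convex and $(L/m)$-smooth, and $\|\nabla\ell\|_1\le\Delta$.

A dataset consists of $m$ bits. If $j$ of them equal one, put $f(z;\mathcal D)=j\ell(z)-\langle g_0,z\rangle$, where $g_0$ is determined by
$$s(g_0+\rho w+\lambda)=(3R,0,\dots,0).$$
Assumption 1 holds. Let $\mathcal D_i$ be the dataset whose bits all equal $i$.

Fix $\xi$, and write $\bar\xi^e$ for its last $d-2$ coordinates. We claim that, for all large $R$, the iterates on $\mathcal D_i$ are $z^e=(Ry_e,\bar x^e)$, where
$$\bar x^1=0,\qquad\bar x^{e+1}=\Pi_{K_e}(p^e),\qquad p^e:=c\bar x^e-s\bar\xi^e+is(0,v^e).\tag{7}$$
The sequence (7) does not depend on $R$.

Suppose that the claim holds at update $e$. The $e$th affine function in (6) is the unique maximizer on a ball around $z^e$ whose radius tends to infinity with $R$. By (M1), $\nabla\ell(z^e)$ is the slope of that function for large $R$. The point to be projected in (1) is therefore
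$$P=\big(Rn_ey_{e+1}+O(1),\ p^e\big).$$
Let $Q=(Ry_{e+1},\Pi_{K_e}(p^e))$, which lies in $\mathcal W$ for large $R$. It suffices to check that $\langle P-Q,Q'-Q\rangle\le0$ for every generating point $Q'=(Ry_{j+1},\bar x)$ of $\mathcal W$. For $j=e$, this is the optimality condition for $\Pi_{K_e}$. For $j\ne e$, the inner product is
$$R^2(n_e-1)\big(\langle y_{e+1},y_{j+1}\rangle-1\big)+O(R),$$
uniformly in $\|\bar x\|\le\sqrt R$, and it is negative for large $R$. The claim follows by induction.

### B. From projections to proximal maps

Let $T_0=0$ and $T_e=cT_{e-1}+M$, and take
$$K_e=\{(t,x):t\ge T_e+\varphi_e(x)/M\}.$$
We show by induction that, as $M\to\infty$, the iterate $\bar x^{e+1}$ in (7) equals $(T_e,x_i^{e+1})+o(1)$.

By the induction hypothesis, $p^e=(T_e-\beta_MM,\ p_M)$, where $\beta_M\to1$ and $p_M$ tends to the argument $p$ of the proximal map in (3). For large $M$, the projection of $p^e$ is $(T_e+\varphi_e(x_M)/M,\ x_M)$, where $x_M$ minimizes
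$$J_M(x)=\tfrac12\|x-p_M\|^2+\beta_M\varphi_e(x)+\frac{\varphi_e(x)^2}{2M^2}.$$
Let $J(x)=\frac12\|x-p\|^2+\varphi_e(x)$, whose minimizer is $x_i^{e+1}$. We have
$$J_M(x_M)\le J_M(x_i^{e+1})\to J(x_i^{e+1}).$$
Since $\varphi_e\ge0$, both $x_M$ and $\varphi_e(x_M)$ are bounded. It follows that $J(x_M)\le J(x_i^{e+1})+o(1)$. Strong convexity of $J$ gives $x_M\to x_i^{e+1}$, which completes the induction.

Finally, group privacy gives the factor $\exp(m\epsilon)$ between $\mathcal D_1$ and $\mathcal D_0$ on each instance. Applying Lemma 1 to the two limits yields (4). ∎

## Appendix C: Proof of Proposition 3

### A. A vector field with large divergence

Choose $q$ so that $\sqrt2-5/\sqrt q>(1-\gamma)\sqrt2$. On $\mathbb R^q$ define
$$r=\Big(\frac{\|z\|^2}q+\frac\gamma3\Big)^{1/2},\qquad g_j=z_j|z_j|+\sqrt2\,rz_j,\qquad Q=qr^2+\sqrt2\,r\|z\|_1,$$
and let $H^0=g/Q$. This field is Lipschitz, and $\|H^0\|_1\le1$.

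We have $\nabla r=z/(qr)$, $|z_j|\le\sqrt q\,r$, and $\|z\|_1\le qr$. Almost everywhere, therefore,
$$\operatorname{div}g\ge2\|z\|_1+\sqrt2\,qr=\frac{\sqrt2}rQ,\qquad \|\nabla Q\|_\infty\le(2+2\sqrt2)\sqrt q\,r\le5\sqrt q\,r.$$
Using $\|g\|_1\le Q$, $Q\ge qr^2$, and $1/r\ge(3-r^2)/2$, we obtain
$$\operatorname{div}H^0\ \ge\ \frac{\sqrt2}r-\frac{\|\nabla Q\|_\infty}Q\ \ge\ \Big(\sqrt2-\frac5{\sqrt q}\Big)\frac{3-r^2}2 .$$

Let $\mu=(1-\gamma)\sqrt2/(\sqrt2-5/\sqrt q)<1$. With $G$ a standard Gaussian vector, put
$$H(z)=\mu\,\mathbb E\,H^0\big(z+\sqrt{\gamma/3}\,G\big).$$
Then $H$ is smooth with bounded derivatives of every order, $\|H\|_1\le\mu$, and
$$\operatorname{div}H(z)\ge\frac{1-\gamma}{\sqrt2}\Big(3-\frac{2\gamma}3-\frac{\|z\|^2}q\Big).\tag{8}$$

### B. From the field to the test

Let $a_j=\big(H_j^2+(1-\mu)^2/(4q^2)\big)^{1/2}$, so that $\sum_ja_j\le(1+\mu)/2$. For the two signed basis vectors in coordinate $j$, define
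$$\pi_{\pm j}=\frac{a_j\pm H_j}2+\frac{1-\sum_la_l}{2q}.$$
These functions sum to one, are at least $(1-\mu)/(4q)$, and have bounded derivatives. This proves properties 1 and 2.

Moreover, $\sum_b\langle b,\nabla\pi_b\rangle=\operatorname{div}H$. Taylor's theorem gives, uniformly in $z$,
$$\ln\sum_b\pi_b(z+ub)=u\operatorname{div}H(z)+O(u^2).$$
For sufficiently small $u$, inequality (8) now implies (5). ∎

## Appendix D: Proof of Theorem 1

### A. Preliminaries

It suffices to take $\gamma<1/10$ and prove the bounds with $1-10\gamma$ in place of $1-\gamma$. Throughout, $C$ denotes constants that depend only on $\gamma$. Take $q,u,\pi_b$ from Proposition 3. Let $A\ge1$ bound the absolute value, gradient, and Hessian of every $\ln(2q\pi_b)$.

We treat both cases together, with $N=E$ in case (i). Relabel the last $N$ updates as $1,\dots,N$. For any earlier update, let $\varphi_e$ in (3) be the indicator function of $\{0\}$, so that the relabeled recursion starts at zero. Set the parameters as follows.

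- In case (i), $\omega_e=1/2$ for all $e$, $a=1/2$, and $w_0=1/2$. This message is a fixed multiple of the average.
- In case (ii), $\omega_N=1$, the other weights are zero, $a=1-1/(2N)$, and $w_0=c^{N-1}/2$.

In both cases,
$$W_e:=\sum_{j=e}^N\omega_j(ac)^{j-e}\in[w_0,1].$$

Let $k=\lceil C_1\ln d\rceil$, where $C_1$ depends only on $\gamma$ and is fixed in Step F. Define
$$\vartheta:=\frac{N\sqrt k}{(1-a)w_0\sqrt d}.$$
The hypothesis on $d$ gives $\vartheta^2\le16k/(C_\gamma\ln d)$. By choosing $C_\gamma$ after $C_1$, we may assume that $\vartheta$ is smaller than any prescribed constant depending on $\gamma$. In particular, $d$ is large and $Nkq+3\le d/2$.

Assume that $V_N(\nu)$ is finite. Take any $\sigma>0$ with $V_N(\nu)\le N\sigma^2$, and put $\zeta^e=-\xi^e/\sigma$. Partition the coordinates into:

- three auxiliary coordinates, for Proposition 2;
- input groups $[e,l]$ of size $q$, for $e\in[N]$ and $l\in[k]$;
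- a storage block of size $n\ge d/2$, denoted by the subscript $\circ$.

Since $\sum_e\mathbb E\|\zeta^e\|^2\le Nd$, averaging over partitions gives one for which $\sum_{e,l}\mathbb E\|\zeta^e_{[e,l]}\|^2\le Nkq$. Fix this partition.

Let $B=2N\sqrt{d/\gamma}$, and let $\mathcal G$ be the event that
$$\sum_{e,l}\|\zeta^e_{[e,l]}\|^2\le(1+\gamma)Nkq\qquad\text{and}\qquad\sum_e\|\zeta^e\|\le B.\tag{9}$$
The Markov and Cauchy–Schwarz inequalities give
$$\mathbb P(\mathcal G)\ge\frac\gamma{1+\gamma}-\frac\gamma4\ge\frac\gamma4.$$

### B. Construction of the updates

Draw the following parameters independently of one another and of the noise:

- $b_{e,l}$ uniform on $\mathcal U_q$, for $e\in[N]$ and $l\in[k]$;
- $o_e$ uniform on $[-3B,3B]$, for $e\in[N]$;
- a standard Gaussian vector $\Gamma\in\mathbb R^n$.

We construct updates only when $\|\Gamma\|\ge\sqrt n/2$. Otherwise the statistic in Step C is defined to be zero. Put
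$$\theta=\frac\Gamma{\|\Gamma\|},\qquad\beta=\frac{\gamma u\sqrt n}{12AB},\qquad\tau_e=\frac1{\beta\|\Gamma\|W_e}.$$
Then $\tau_e\le CN/(w_0\sqrt d)$, or equivalently
$$\tau_e\sqrt k\le C\vartheta(1-a).\tag{10}$$

Let $v^e$ equal $ub_{e,l}$ on each group $[e,l]$, $l\in[k]$, and zero elsewhere. Thus $\|v^e\|_1=ku$. Define the score
$$S_e(x)=\sum_{l=1}^k\Big(A+\ln\big(2q\,\pi_{b_{e,l}}(x_{[e,l]})\big)\Big).$$
Because the groups are disjoint,
$$0\le S_e\le2Ak,\qquad\|\nabla S_e\|\le A\sqrt k,\qquad\|\nabla^2S_e\|\le A.$$

Fix a smooth function $\chi_0$ whose derivative has compact support, takes values in $[0,1]$, and equals one on $[-1,1]$. Let $\chi(y)=\sqrt k\,\chi_0(y/\sqrt k)$. Then $|\chi|\le C\sqrt k$, $|\chi''|\le C/\sqrt k$, $0\le\chi'\le1$, and $\chi'=1$ on $[-1,1]$. On $\mathbb R^{d-3}$ define
$$\psi_e(x)=\frac a2\Big(\|x_\circ\|^2+\sum_l\|x_{[e,l]}\|^2\Big)+\tau_e\,\chi\big(\langle\theta,x_\circ\rangle-o_e\big)S_e(x).$$
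The Hessian of the last term is
$$\tau_e\big(\chi''S_e\,\theta\theta^\top+\chi'(\theta\nabla S_e^\top+\nabla S_e\theta^\top)+\chi\nabla^2S_e\big).$$
Its norm is at most $C\tau_e\sqrt k$, which is at most $(1-a)/2$ by (10). Since $a\ge1/2$, the function $\psi_e$ is convex and $\frac{1+a}2$-smooth. By (M2), $\nabla\psi_e$ is a proximal map.

Proximal maps remain proximal maps when the space is rescaled. After dividing (3) by $s\sigma$, Proposition 2 therefore applies to
$$x^1=0,\qquad x^{e+1}=\nabla\psi_e\big(cx^e+\zeta^e+iv^e\big),\qquad i\in\{0,1\},\tag{11}$$
where the auxiliary coordinates of $\zeta^e$ are dropped. The unscaled shifts have $\ell_1$ norm $ku\sigma$, so we may take
$$m=\lfloor ku\sigma/\Delta\rfloor+1.\tag{12}$$

### C. The test statistic

The map $\nabla\psi_{e-1}$ sets the groups $[e,l]$ to zero. The score at update $e$ is thus $S_e(\zeta^e+iv^e)$. Write
$$y_e=\langle\theta,cx^e_\circ+\zeta^e_\circ\rangle,\qquad D_e=\chi'(y_e-o_e)\,S_e(\zeta^e+iv^e),\qquad D=\sum_eD_e.$$
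The storage block of (11) evolves as
$$x_\circ^{e+1}=a(cx^e_\circ+\zeta^e_\circ)+\tau_eD_e\theta.$$
Consequently, the storage block of the message is
$$X=Y+\frac D{\beta\|\Gamma\|}\theta,\qquad\text{where}\quad Y:=a\sum_eW_e\zeta^e_\circ.\tag{13}$$
The vector $Y$ depends only on the noise. By (10) and $k\le d$,
$$\|X-Y\|\le\sum_e\tau_eD_e\le C\vartheta N\sqrt k\le B.\tag{14}$$

Define
$$\Lambda(x)=\exp\big(\beta\langle\Gamma,x\rangle-\tfrac12\beta^2\|x\|^2\big),\qquad F=\Lambda(X)\,\mathbf 1\{\|X\|\le2B\},$$
with $F=0$ if $\|\Gamma\|<\sqrt n/2$.

By (13), $\beta\langle\Gamma,X\rangle=\beta\langle\Gamma,Y\rangle+D$. If $F>0$, then (14) shows that $\|X\|$ and $\|Y\|$ are at most $3B$. Since $D\le2AkN$, we get
$$\frac{\beta^2}2\Big|\|X\|^2-\|Y\|^2\Big|\le\frac{3B\beta D}{\|\Gamma\|}\le\frac{12AB\beta kN}{\sqrt n}=\gamma ukN.$$
Thus, whenever $F>0$,
$$\big|\ln F-\ln\Lambda(Y)-D\big|\le\gamma ukN.\tag{15}$$

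Let $\mathbb E_i$ denote expectation over the noise and the parameters, for the run (11) with index $i$. For fixed parameters, $F$ is a nonnegative function of the message. Applying (4) and then averaging over the parameters gives
$$\mathbb E_1F\le\exp(m\epsilon)\,\mathbb E_0F.\tag{16}$$

### D. Upper bound on $\mathbb E_0F$

Since $\chi'\le1$ and $S_e\ge0$, we have $D\le\sum_eS_e(\zeta^e)$ when $i=0$. By (15),
$$F\le\exp(\gamma ukN)\,\Lambda(Y)\exp\Big(\sum_eS_e(\zeta^e)\Big).$$
Condition on the noise. The factor $\Lambda(Y)$ then depends only on $\Gamma$ and has mean one. The last factor depends only on the $b_{e,l}$, and its mean is
$$\exp(AkN)\prod_{e,l}\sum_b\pi_b(\zeta^e_{[e,l]})=\exp(AkN).$$
These two factors are independent, so
$$\mathbb E_0F\le\exp(AkN+\gamma ukN).\tag{17}$$

### E. Lower bound on $\mathbb E_1F$

Fix a noise realization in $\mathcal G$, the vectors $b_{e,l}$, and $\Gamma$ with $\|\Gamma\|\ge\sqrt n/2$. By (9) and (14), we have $\|X\|\le2B$ and $|y_e|\le2B$ for all values of the offsets $o_e$.

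The number $y_e$ depends only on $o_1,\dots,o_{e-1}$. Given these offsets, the event $|y_e-o_e|\le1$ has probability $1/(3B)$. With probability $(3B)^{-N}$ it occurs for every $e$, and then $D=\sum_eS_e(\zeta^e+v^e)$. By (15), the mean of $F$ over the offsets is at least
$$(3B)^{-N}\exp(-\gamma ukN)\,\Lambda(Y)\exp\Big(\sum_eS_e(\zeta^e+v^e)\Big).$$

We next average over $\Gamma$. The function $\Lambda(Y)$ is the density of a Gaussian vector with mean $\beta Y$ relative to the standard one. Hence
$$\mathbb E_\Gamma\big[\Lambda(Y)\mathbf 1\{\|\Gamma\|\ge\sqrt n/2\}\big]=\mathbb P_\Gamma\big(\|\Gamma+\beta Y\|\ge\sqrt n/2\big)\ge\tfrac12.$$
The last step is Chebyshev's inequality applied to $n-1$ coordinates orthogonal to $Y$, with $n$ large.

Finally, we average over the $b_{e,l}$. By (5) and (9),
$$\begin{aligned}\mathbb E_b\exp\Big(\sum_eS_e(\zeta^e+v^e)\Big)&=\exp(AkN)\prod_{e,l}\sum_b\pi_b(\zeta^e_{[e,l]}+ub)\\&\ge\exp\big(AkN+\sqrt2(1-\gamma)^2ukN\big).\end{aligned}$$
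Together with $\mathbb P(\mathcal G)\ge\gamma/4$, these estimates give
$$\mathbb E_1F\ge\frac\gamma8(3B)^{-N}\exp\Big(AkN+\big(\sqrt2(1-\gamma)^2-\gamma\big)ukN\Big).\tag{18}$$

### F. Combining the bounds

From (12) and (16)–(18),
$$\frac{\epsilon ku\sigma}\Delta\ \ge\ \big(\sqrt2(1-\gamma)^2-2\gamma\big)ukN-N\ln(3B)-\ln\frac8\gamma-\epsilon .$$
Because $N\le d$ and $\epsilon\le\ln d$, the last three terms have total size at most $C_2N\ln d$, where $C_2$ depends only on $\gamma$. Choose $C_1=C_2/(\gamma u)$, so that this total is at most $\gamma ukN$. Dividing by $ku$ gives
$$\frac{\epsilon\sigma}\Delta\ge\big(\sqrt2(1-\gamma)^2-3\gamma\big)N\ge\sqrt2(1-5\gamma)N.$$
This holds for every $\sigma>0$ with $N\sigma^2\ge V_N(\nu)$. Therefore $V_N(\nu)\ge2(1-10\gamma)N^3\Delta^2/\epsilon^2$. ∎

## Appendix E: Proof of Theorem 2

### A. Upper bound

We allocate the budget unevenly, as in [11]. Let $Q=\sum_{j=0}^{E-1}c^{2j/3}$. In update $e$, use independent Laplace coordinates of scale
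$$h_e=(Q\Delta/\epsilon)\,c^{-2(E-e)/3}.$$
Since $\sum_e\Delta/h_e=\epsilon$, this law is $\epsilon$-private by composition.

Let $\delta^e=z^e(\xi)-z^e(0)$. The vector $\xi^e$ is centered and independent of the earlier updates, so (1) gives
$$\mathbb E\|\delta^{e+1}\|^2\le c^2\,\mathbb E\|\delta^e\|^2+2s^2dh_e^2.$$
Summing, we obtain $\operatorname{err}(\nu)\le2s^2dQ^3\Delta^2/\epsilon^2$. Since $1-c^{2/3}\ge\frac23(1-c)$, we have $Q\le\min\{E,3\kappa/2\}\le3N$. This proves the upper bound.

### B. Lower bound

The choice of $N$ gives $c^{N-1}\ge\exp(-1)$. Theorem 1(ii) with $\gamma=1/2$ therefore applies and yields $V_N(\nu)\ge N^3\Delta^2/\epsilon^2$.

Relabel the last $N$ updates as $1,\dots,N$. Select the $N+3\le d/2$ coordinates with the least noise energy in these updates. Use three of them as auxiliary coordinates, and call the others $y_1,\dots,y_N$. Let $Z$ denote the remaining block, which carries at least half of the energy. For $I$ equal to either the odd or the even indices in $[N]$,
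$$\sum_{e\in I}\mathbb E\|\xi^e_Z\|^2\ge dV_N(\nu)/4.\tag{19}$$

For each sign, run (3) with $v^e=0$, taking $\varphi_e$ to be the indicator function of
$$K_e^\pm=\begin{cases}\{\|Z\|\le\pm y_e,\ \ y_j=0\text{ for }j>e\},&e\in I,\\ \{Z=0,\ \ y_j=0\text{ for }j>e\},&e\notin I.\end{cases}$$
Earlier updates project onto $\{0\}$. Without noise, both runs stay at zero.

Let $e\in I$. In both runs, $Z$ and $y_e$ vanish before update $e$. Their values just before the projection are therefore the same pair $(-s\xi^e_Z,t)$, for some $t\in\mathbb R$. The formula for projection onto a second-order cone gives
$$y_e^+\ge\frac{t+s\|\xi^e_Z\|}2,\qquad y_e^-\le\frac{t-s\|\xi^e_Z\|}2.$$
Later updates leave $y_e$ unconstrained, so each multiplies the difference $y_e^+-y_e^-$ by $c$. The final states $x^\pm$ thus satisfy
$$\|x^+\|^2+\|x^-\|^2\ge\tfrac12\|x^+-x^-\|^2\ge\tfrac12c^{2(N-1)}s^2\sum_{e\in I}\|\xi^e_Z\|^2.$$
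By (19), one of the two signs has
$$\mathbb E\|x^\pm\|^2\ge\frac{s^2dV_N(\nu)}{16\exp(2)}\ge\frac{s^2dN^3\Delta^2}{120\,\epsilon^2}.$$
Proposition 2, applied to both $\xi$ and $0$, and Fatou's lemma transfer this bound to $\operatorname{err}(\nu)$. ∎
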